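# How many captures do dependence-robust confidence intervals need? A dichotomy and a computational barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on the pairwise odds ratios between $k$ capture samples partially identify a population size $M$. Sun, Van Baelen, Plettinckx and Crawford proposed confidence intervals based on such bounds. We study how informative any such interval can be if it has finite-sample coverage in the Poisson model, with every pairwise odds ratio bounded away from zero and infinity. Suppose the samples are divided equally among a fixed number of types, the bounds depend only on type, and the expected sample sizes are comparable and at least a constant multiple of $k^2$. We prove that the number of captures needed to locate $M$ within a constant factor has one of exactly two orders. It is $k\sqrt M$ if some completely positive matrix satisfies the bounds, and $\sqrt M$ otherwise. When the number of types may grow, the possible gain is computationally out of reach. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the lower limit of every valid polynomial-time interval loses a worst-case factor $k^{2-\zeta}$, for every $\zeta>0$. This holds even if all bounds lie in an arbitrarily short fixed range, and the exponent $2$ is optimal. The lower endpoint of the profile likelihood interval is NP-hard to approximate within the same factor.

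**Statement of Significance.** Investigators often combine many lists, no two of which overlap much. If only pairwise dependence is restricted, can many short lists do the work of a few long ones? This paper gives an exact criterion for balanced designs with a fixed number of list types. It also shows, under a standard complexity assumption, that no fast general-purpose method can extract the available information.

## 1 Introduction

Capture-recapture (CRC) surveys infer the size $M$ of a hidden population from the overlap between samples. With independent samples, recaptures from all pairs can be pooled, and order $\sqrt M$ captures in total determine $M$ within a constant factor (Schnabel 1938; Darroch 1958). Pooling matters most when individual pairs barely overlap, as is common in studies of human trafficking (Chan et al. 2021).

Independence is seldom credible for administrative lists. Sun et al. (2023) replace it with bounds on pairwise odds ratios and leave higher-order dependence free. They derive the identification set for $M$ and propose two confidence intervals. Their test inversion bootstrap interval uses the largest studentized violation among the pairs. It is fast, and it is asymptotically valid as the survey is replicated. Their profile likelihood interval uses the whole table, but they report that its running time grows quickly with the number $k$ of samples. Two questions remain. How much can be gained by using the pairs jointly? Can that gain be obtained quickly?

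Researchers have studied the limits of population size inference in other models. Mao and Lindsay (2007) show that upper confidence limits break down under unrestricted heterogeneity. Das et al. (2021) derive efficiency bounds when two lists are conditionally independent, and Berchenko (2026) finds sample size thresholds for removal experiments. On the computational side, membership is NP-hard for the correlation polytope (Pitowsky 1991) and for the completely positive cone (Dickinson and Gijben 2014). The closest result is that of Kaski et al. (2026), who prove that optimal bounds on a union probability, given single and pairwise probabilities, are NP-hard to compute. Their reduction for the lower bound uses graph colouring and prescribes empty intersections, which correspond to odds ratios of zero. Gaps between statistical and computational limits are known in other problems (Berthet and Rigollet 2013; Blanc et al. 2025), including robust confidence sets (Diakonikolas et al. 2026).

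In this paper, we answer both questions for intervals with finite-sample coverage, when all pairwise odds ratios are bounded away from zero and infinity and expected sample sizes are at least of order $k^2$. We first show that one linear program caps the lower confidence limit at every such table (Theorem 1). A slight relaxation of the program is attainable up to constants (Theorem 2).

These tools give our two main results. For balanced designs with a fixed number of sample types, complete positivity decides whether order $\sqrt M$ or order $k\sqrt M$ captures are needed (Theorem 3). For general restrictions, polynomial-time intervals must lose a worst-case factor of nearly $k^2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and a simple interval loses no more than order $k^2$ (Theorem 4). The hardness result needs no extreme dependence: all bounds may lie in $[1,1.01]$.

## 2 Motivating example

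The calculation in this section is informal, and Section 4 gives the rigorous version. Consider $k/2$ clinics and $k/2$ shelters, each listing about $n$ people, with $n$ much smaller than $M$. Two lists with odds ratio $\mathrm{OR}$ then share about $\mathrm{OR}\cdot n^2/M$ people.

Two analysts agree that referrals put every clinic–shelter odds ratio in $[3,10]$. For two lists of the same kind, the first analyst assumes $[1,3]$ and the second assumes $[1,2]$. The lower endpoint of the identification set depends only on the lower bounds (Sun et al. 2023, Lemma 1), and these agree. Now suppose that nobody is seen twice.

The first analyst must allow for about $3n^2/M$ people who use every service, while everyone else uses at most one. If $M$ is a large multiple of $n^2$, there will usually be no such person. Her lower confidence limit therefore cannot exceed order $n^2$, however many lists she has.

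The second analyst can exclude this explanation. A person on $K_1$ clinic lists and $K_2$ shelter lists satisfies
$$K_1K_2-\frac54\left\{\binom{K_1}{2}+\binom{K_2}{2}\right\}\le \sum_{i=1}^2\frac{5K_i-K_i^2}{8}\le\frac32 .$$
The left side vanishes for people seen once. Under her restrictions, its expected total over the population is at least about $k^2n^2/(8M)$. So she expects at least about $k^2n^2/(12M)$ different people to be recaptured. Having seen none, she can report a lower limit of order $k^2n^2$.

## 3 Setting

There are $k\ge2$ samples. A capture history is a nonempty set $s\subseteq\{1,\dots,k\}$. For a nonnegative array $\lambda=(\lambda_s)$ indexed by histories, write
$$|\lambda|=\sum_s\lambda_s,\qquad \lambda[r]=\sum_{s\ni r}\lambda_s,\qquad \lambda[r,t]=\sum_{s\supseteq\{r,t\}}\lambda_s\quad(r\ne t).$$
We observe one table of independent counts $N_s\sim\mathrm{Poisson}(m_s)$, with law $P_m$. The population size is $M\ge|m|$. The expected sample sizes are $n_r=m[r]$. We write $\mathbf n$ for their vector, and $n_{\min}$, $n_{\max}$ and $n_+$ for their minimum, maximum and sum. Thus $n_+$ is the expected number of captures. With $\mu=m[r,t]$, the odds ratio between samples $r$ and $t$ is
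$$\mathrm{OR}_{rt}=\frac{\mu\,(M-n_r-n_t+\mu)}{(n_r-\mu)(n_t-\mu)}. \tag{1}$$

**Assumption 1 (Bounded restrictions).** Every pair has known bounds $1/\kappa\le\eta_{rt}<\xi_{rt}\le\kappa$, for a constant $\kappa>1$.

Assumption 1 is in force throughout. The parameter space $\Theta$ consists of all $(M,m)$ with $m\ge0$ and $M\ge|m|$ such that, for every pair, $m[r,t]<\min(n_r,n_t)$ and $\eta_{rt}\le \mathrm{OR}_{rt}\le\xi_{rt}$. Fix $\alpha\in(0,1)$.

**Definition 1 (Honest interval).** A possibly randomized interval $[L,U]$ is *honest* if $P_m(L\le M\le U)\ge1-\alpha$ for all $(M,m)\in\Theta$.

The asymptotic theory of Sun et al. (2023) takes a compact parameter space with cell means bounded away from zero. We do not, because small overlaps are our subject. Replicated surveys are included in our setting: the sum of $J$ tables is a sufficient statistic, and it is a single table with parameter $(JM,Jm)\in\Theta$.

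**Lemma 1 (Odds ratios and overlaps).** Let $M>0$ and $0\le\mu<\min(n_r,n_t)$. Define $\mathrm{OR}$ by (1), and put $\rho=M\mu/(n_rn_t)$. Then
$$\rho-1=(\mathrm{OR}-1)(1-\mu/n_r)(1-\mu/n_t). \tag{2}$$
If $\mathrm{OR}\in[1/\kappa,\kappa]$, then $\rho\in[1/\kappa,\kappa]$ and
$$\left|\frac{\rho}{\mathrm{OR}}-1\right|\le\kappa\left(\frac{\mu}{n_r}+\frac{\mu}{n_t}\right)\le\frac{2\kappa^2\max(n_r,n_t)}{M}. \tag{3}$$

In particular, $m$ determines $M$ within a factor $\kappa^2$. We ask when an honest interval can also determine $M$ within a constant factor. All proofs are in the Supplementary Appendix.

## 4 Methods

### 4.1 The reach of a survey

The example suggests asking how few recaptured people could supply all the overlaps that the restrictions require. This is a linear program of the kind introduced by Hailperin (1965), with no constraints on the single-sample totals.

**Definition 2 (Reach).** For $\mathbf n\in(0,\infty)^k$ and $0\le\epsilon<1$, let
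$$\tau_\epsilon(\mathbf n)=\min\Big\{|\lambda|:\ \lambda\ge0,\ \ (1-\epsilon)\eta_{rt}n_rn_t\le\lambda[r,t]\le\xi_{rt}n_rn_t\ \text{ for all } r<t\Big\}. \tag{4}$$
We call $\tau=\tau_0$ the *reach* of the survey.

**Lemma 2 (Elementary properties of the reach).** The function $\tau_\epsilon$ is nondecreasing in each coordinate, and $\tau_\epsilon(c\mathbf n)=c^2\tau_\epsilon(\mathbf n)$. Moreover,
$$\max_{r<t}\eta_{rt}n_rn_t\le\tau(\mathbf n)\le\sum_{r<t}\eta_{rt}n_rn_t .$$

The next lemma shows that a table from a population far beyond the reach becomes compatible with a much smaller population once a little mass is added. All the restrictions continue to hold exactly.

**Lemma 3 (A smaller population with nearly the same table).** Let $(M,m)\in\Theta$ and $0<h\le n_{\min}/(40\kappa^3k^2)$. If $M'=\tau(\mathbf n)/h$ is at most $M$, then there is an array $\nu\ge0$ with $|\nu|\le2h$ and $(M',m+\nu)\in\Theta$.

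Hiding a small amount of influential mass is the classical device of Bahadur and Savage (1956). Here it gives the following bound.

**Theorem 1 (Ceiling for honest lower limits).** For every honest interval, every $(M,m)\in\Theta$ and every $0<h\le n_{\min}/(40\kappa^3k^2)$,
$$P_m\{L>\tau(\mathbf n)/h\}\le\alpha e^{2h}.$$

A large multiple of $\tau$ is thus ruled out as too small with probability barely above $\alpha$, however large the true $M$ is.

### 4.2 An interval that uses the pairs jointly

For a statistic $X\ge0$, write $X^\pm=(\sqrt X\pm\sqrt\ell)_+^2$, where $y_+=\max(y,0)$. Let $T_r=N[r]$ be the observed size of sample $r$, and let $S_r=N_{\{r\}}$ count those seen only there. For these $2k$ statistics use $\ell=\log(8k/\alpha)$. For $X_1$ and $X_2$ below use $\ell=\log(8/\alpha)$. Division by zero gives $\infty$. Fix $0<\epsilon<1$.

*Step 1* uses the average overlap. Put
$$Q(\mathbf n)=\binom k2^{-1}\sum_{r<t}n_rn_t,\qquad X_1=\binom k2^{-1}\sum_{r<t}N[r,t],\qquad I_1=\left[\frac{Q(\mathbf T^-)}{\kappa X_1^+},\ \frac{\kappa\,Q(\mathbf T^+)}{X_1^-}\right].$$

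*Step 2* applies when recaptures are rare. If $T_r^+>\{1+\epsilon/(20\kappa)\}S_r^-$ for some $r$, set $I_2=[0,\infty]$. Otherwise solve the dual of (4) at $\mathbf n=\mathbf S$, breaking ties by a fixed rule. That is, choose $u_{rt},v_{rt}\ge0$ to maximize $(1-\epsilon)A-B$, where
$$A=\sum_{r<t}u_{rt}\eta_{rt}S_rS_t,\qquad B=\sum_{r<t}v_{rt}\xi_{rt}S_rS_t,$$
subject to $f(s):=\sum_{\{r,t\}\subseteq s}(u_{rt}-v_{rt})\le1$ for every history $s$. Then put
$$X_2=\sum_s f(s)_+N_s,\qquad I_2=\left[\frac{\epsilon A}{2X_2^+},\ \frac{2\kappa^2A}{X_2^-}\right].$$

**Definition 3 (Pooled interval).** The pooled interval $CI_\epsilon$ is $I_1\cap I_2$, or $I_1$ if that intersection is empty.

**Theorem 2 (Attaining the relaxed reach).** The interval $CI_\epsilon=[L,U]$ is honest. There is a constant $C=C(\alpha,\kappa,\epsilon)$ such that, at every $(M,m)\in\Theta$ with $n_{\min}\ge Ck$, both statements below hold with probability at least $1-\alpha$:

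1. $L\ge\min\{M,\tau_\epsilon(\mathbf n)\}/C$.
2. If $M\le\tau_\epsilon(\mathbf n)/C$, then $M/C\le L\le U\le CM$.

The same conclusions hold for $I_1$ alone, with $Q(\mathbf n)$ in place of $\tau_\epsilon(\mathbf n)$.

The interval $I_1$ is computable in polynomial time, after outward rounding. Step 2 involves exponentially many constraints.

### 4.3 The number of captures needed

A *typed design* has $d$ types with $b\ge2$ samples each, so that $k=db$. Two distinct samples of types $i$ and $j$ have bounds $[\eta_{ij},\xi_{ij}]$. The *box* $\mathcal B$ is the set of symmetric $d\times d$ matrices $G$ with $\eta_{ij}\le G_{ij}\le\xi_{ij}$ for all $i,j$, including $i=j$.

A matrix is *completely positive* if it is a finite sum $\sum_l x_lx_l^\top$ of outer products of entrywise nonnegative vectors. These matrices form a closed cone (Berman and Shaked-Monderer 2003). Up to scale, they are the overlap patterns of latent class models, in which samples are independent within each class. Let $\Delta$ be the distance from $\mathcal B$ to this cone in the entrywise maximum norm. Then $\Delta\le\kappa$, and $\Delta=0$ exactly when $\mathcal B$ contains a completely positive matrix.

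**Lemma 4 (Reach of a typed design).** If $\Delta=0$, then $\tau(\mathbf n)\le\kappa d\,n_{\max}^2$. If $\Delta>0$ and $\epsilon\le\Delta/(2\kappa)$, then
$$\tau_\epsilon(\mathbf n)\ge\frac{\Delta^2}{4\kappa}\,b^2n_{\min}^2 .$$

The second bound is a second-moment relative of the finite de Finetti theorem (Diaconis and Freedman 1980). It yields our first main result.

**Theorem 3 (Dichotomy for the number of captures).** Fix $\alpha$, a box $\mathcal B$ and $\Lambda\ge1$. Define
$$n^*=\begin{cases}k\sqrt M&\text{if }\mathcal B\text{ contains a completely positive matrix},\\ \sqrt M&\text{otherwise.}\end{cases}$$
There are a constant $C$ and, for each $b\ge2$, an honest interval $[L^*,U^*]$ such that the following hold at every $(M,m)\in\Theta$ with $n_{\max}\le\Lambda n_{\min}$ and $n_{\min}\ge Ck^2$.

1. If $n_+\ge Cn^*$, then $P_m(M/C\le L^*\le U^*\le CM)\ge1-\alpha$.
2. If $n_+\le\delta n^*$ with $0<\delta\le1$, then every honest interval $[L,U]$ has $P_m(L>C\delta M)\le\alpha e^{2\delta}$.

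No box is left out, even one that only touches the cone. Both statements hold at every table with the stated sample sizes. The threshold is therefore set by the restrictions and not by the higher-order dependence actually present.

### 4.4 Intervals computable in polynomial time

We now let the number of types grow. Fix rational numbers $0<\eta_0<\xi_0$, as close together as desired. We use the following theorem of Petrank (1994). There is a constant $\beta>0$ for which it is NP-hard to distinguish 3-colourable graphs from graphs in which every assignment of three colours leaves at least a fraction $\beta$ of the edges monochromatic. Call graphs of the second kind *far from colourable*.

**Lemma 5 (Hard boxes in a short range).** There are a constant $\Delta_0>0$, a finite family of nondegenerate rational intervals inside $[\eta_0,\xi_0]$, and a polynomial-time map from graphs to boxes with the following properties. The box uses only intervals from the family, and it has at least as many types as the graph has vertices. If the graph is 3-colourable, then $\Delta=0$. If it is far from colourable, then $\Delta\ge\Delta_0$.

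An *efficient rule* is a randomized polynomial-time algorithm that receives rational bounds in $[\eta_0,\xi_0]$ for all pairs, together with the capture histories of the observed individuals. It must return an interval that is honest under the bounds supplied.

**Theorem 4 (Computational barrier).** Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an $\epsilon\in(0,1)$, depending only on $\eta_0$ and $\xi_0$, with the following property. For every efficient rule, every $\zeta\in(0,1)$ and every rational $a>0$, there are infinitely many $k$, each with restrictions inside $[\eta_0,\xi_0]$, such that:

1. $\tau_\epsilon(\mathbf n)\ge k^{2-\zeta}n_{\min}^2$ for all $\mathbf n$.
2. At some $(M,m)\in\Theta$ with all expected sample sizes equal to $n=k^3$ and with $M=\lceil k^a\rceil n^2$, the lower limit of the rule satisfies
$$P_m(L>k^\zeta n^2)\le\alpha+\zeta .$$

Take $a=2$. At the parameter in part 2, Theorem 2 gives a lower limit of at least $k^{2-\zeta}n^2/C$ with probability at least $1-\alpha$. The efficient rule therefore loses a factor of order $k^{2-2\zeta}$.

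The exponent $2$ cannot be increased. Lemma 2 gives $\tau\le\kappa\binom k2Q$. Hence, for the sample sizes covered by Theorems 1 and 2, the efficient interval $I_1$ comes within a factor $O(k^2)$ of the ceiling $\min(M,\tau)$.

Taking $a=2\zeta$ expresses the loss in captures. The efficient rule then fails to locate $M$ within a constant factor from about $k^{1-\zeta}\sqrt M$ captures. Under the same restrictions, order $k^{\zeta/2}\sqrt M$ captures suffice for $CI_\epsilon$.

The construction also applies to the profile likelihood interval of Sun et al. (2023). Let $\mathcal{PLR}(M)$ be twice the difference between the supremum of the log-likelihood over $\Theta$ and its supremum with $M$ fixed. For a fixed cutoff $\chi>0$, such as a $\chi_1^2$ quantile, let $L_{\mathrm{PL}}=\inf\{M:\mathcal{PLR}(M)\le\chi\}$.

**Corollary 1 (Hardness of the profile likelihood interval).** Fix $\zeta\in(0,1)$. Given restrictions inside $[\eta_0,\xi_0]$ and the observed capture histories, it is NP-hard to compute a number between $L_{\mathrm{PL}}/k^{2-\zeta}$ and $L_{\mathrm{PL}}$.

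## 5 Application: which restrictions allow pooling?

**A common interval.** If all the restriction intervals share a point, the box contains a constant matrix, which is completely positive. Theorem 3 then requires order $k\sqrt M$ captures, so each sample must itself have size of order $\sqrt M$. This case covers knowledge of signs alone, because every such interval contains $1$.

It also covers the restriction $[1,10]$ on all pairs, which Sun et al. (2023) use for people who inject drugs in Brussels. With equal sample sizes $n$, this restriction has reach exactly $n^2$ for every $k$. Mass $n^2$ on the full history attains the lower bound in Lemma 2.

**Two types.** A nonnegative symmetric $2\times2$ matrix is completely positive exactly when it is positive semidefinite. In the setting of Theorem 3, order $\sqrt M$ captures therefore suffice if and only if
$$\eta_{12}^2>\xi_{11}\xi_{22}.$$
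The first analyst of Section 2 has $9=9$ and needs order $k\sqrt M$ captures. The second has $9>4$ and needs order $\sqrt M$.

## 6 Discussion

The identification set is found one pair at a time, and its lower endpoint ignores the upper bounds $\xi_{rt}$. The best lower confidence limit has neither property. In typed designs, many short lists can replace a few long ones exactly when the restrictions exclude every overlap pattern that latent classes could produce.

Sun et al. (2023) observed that their pairwise procedure scales well and that their profile likelihood computation does not. In the worst case, and under the stated complexity assumptions, better software cannot remove this contrast. An honest polynomial-time refinement of either procedure will sometimes reach little further than a single pair of samples, although nearly $k^2$ times that reach is available.

These results have limitations. Theorem 1 needs $n_{\min}$ of order at least $k^2$ for constant $h$. For general restrictions, Theorems 1 and 2 differ by the relaxation $\epsilon$, although this leaves no gap in Theorem 3. We have not optimized constants or treated unrestricted pairs. The hardness results concern worst-case designs with many types. Nothing here contradicts the asymptotic coverage theorem of Sun et al. or weakens their three-sample analysis.

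## Supplementary Appendix: Proofs

### A.1 Lemmas 1 and 2

*Proof of Lemma 1.* Subtracting one from (1) gives
$$\mathrm{OR}-1=\frac{M\mu-n_rn_t}{(n_r-\mu)(n_t-\mu)},$$
which is (2). Hence $\rho$ lies between $1$ and $\mathrm{OR}$, and $|\rho-\mathrm{OR}|\le|\mathrm{OR}-1|(\mu/n_r+\mu/n_t)$. For (3), use $|\mathrm{OR}-1|/\mathrm{OR}\le\kappa$ and $\mu/n_r=\rho n_t/M\le\kappa n_t/M$, together with the same bound with $r$ and $t$ exchanged. ∎

*Proof of Lemma 2.* Placing mass $\eta_{rt}n_rn_t$ on each history $\{r,t\}$ is feasible, and every array has $|\lambda|\ge\lambda[r,t]$. This proves the two bounds. Homogeneity is immediate.

For monotonicity, let $\mathbf n'\le\mathbf n$ and let $\lambda$ be feasible for $\mathbf n$. Within each history, retain each sample $r$ independently with probability $n'_r/n_r$, and discard empty histories. This multiplies $\lambda[r,t]$ by $n'_rn'_t/(n_rn_t)$ and does not increase the total mass. ∎

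### A.2 Lemma 3 and Theorem 1

We add a multiple of an optimal solution of (4). Histories of size one and two then repair the error caused by the nonlinearity of (1).

*Proof of Lemma 3.* Let $\lambda$ attain $\tau=\tau(\mathbf n)$, and set
$$\gamma=\frac1{10k^2},\qquad \theta=\left(\frac{1-\gamma}{M'}-\frac{1+\gamma}{M}\right)_+,\qquad n'_r=n_r+\theta\lambda[r]+\frac hk .$$
Then $\theta|\lambda|\le\tau/M'=h$. Since $\gamma n_{\min}\ge4\kappa^3h$, we have $n_r\le n'_r\le(1+\gamma)n_r$. Lemma 2 gives $M'\ge n_{\max}n_{\min}/(\kappa h)\ge4\kappa^2n_{\max}/\gamma$. Consequently
$$\frac{2\kappa^2n_{\max}}{M}\le\frac{2\kappa^2n'_{\max}}{M'}\le\gamma. \tag{5}$$

Fix a pair $r,t$, and drop the subscripts on $\eta$ and $\xi$. Hold $M',n'_r,n'_t$ fixed, and note that $M'>n'_r+n'_t$ by (5). The expression (1) then increases continuously from $0$ to $\infty$ as $\mu$ runs through $[0,\min(n'_r,n'_t))$. Let $\mu^-$ and $\mu^+$ be the points where it equals $\eta$ and $\xi$. By (3) and (5),
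$$\mu^-\le(1+\gamma)^3\frac{\eta n_rn_t}{M'},\qquad \mu^+\ge(1-\gamma)\frac{\xi n_rn_t}{M'},$$
$$(1-\gamma)\frac{\eta n_rn_t}{M}\le m[r,t]\le(1+\gamma)\frac{\xi n_rn_t}{M}.$$

Put $y=m[r,t]+\theta\lambda[r,t]$. We claim that $y\le\mu^+$. If $\theta>0$, then
$$y\le\xi n_rn_t\left(\frac{1+\gamma}{M}+\theta\right)=(1-\gamma)\frac{\xi n_rn_t}{M'}\le\mu^+ .$$
If $\theta=0$, then $y=m[r,t]$. At a fixed overlap, lowering $M$ to $M'$ and raising $\mathbf n$ to $\mathbf n'$ can only lower (1), so again $y\le\mu^+$.

In either case, because $M\ge M'$,
$$y\ge\eta n_rn_t\left(\frac{1-\gamma}{M}+\theta\right)\ge(1-3\gamma)\frac{\eta n_rn_t}{M'} .$$
Since $\eta n_rn_t\le\tau=hM'$, the deficit $\delta_{rt}=(\mu^--y)_+$ satisfies
$$\delta_{rt}\le\{(1+\gamma)^3-1+3\gamma\}h\le10\gamma h=h/k^2 .$$

Let $\nu'$ put mass $\delta_{rt}$ on each $\{r,t\}$, and mass $h/k-\sum_{t\ne r}\delta_{rt}\ge0$ on each $\{r\}$. Then $\nu'[r]=h/k$, so $|\nu'|\le h$. Set $\nu=\theta\lambda+\nu'$, which has $|\nu|\le2h$.

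The table $m+\nu$ has sample sizes exactly $\mathbf n'$. Its overlap for the pair $r,t$ is $\max(y,\mu^-)\in[\mu^-,\mu^+]$. Finally, $|m+\nu|\le kn'_{\max}\le M'$ by (5). Thus $(M',m+\nu)\in\Theta$. ∎

*Proof of Theorem 1.* Put $M'=\tau(\mathbf n)/h$. If $M<M'$, honesty gives $P_m(L>M')\le\alpha$. Otherwise take $\nu$ from Lemma 3. A table with mean $m+\nu$ is the sum of independent tables with means $m$ and $\nu$, and the second is empty with probability $e^{-|\nu|}$. Honesty at $(M',m+\nu)$ gives
$$\alpha\ge P_{m+\nu}(L>M')\ge e^{-2h}P_m(L>M').\qquad∎$$

### A.3 Theorem 2

We first record a standard Chernoff bound.

**Lemma 6 (Weighted Poisson counts).** Let $X=\sum_sg_sN_s$ with fixed weights $g_s\in[0,1]$, and let $x=\mathbb EX$. With probability at least $1-2e^{-\ell}$,
$$(\sqrt x-2\sqrt\ell)_+^2\le X^-\le x\le X^+\le(\sqrt x+2\sqrt\ell)^2. \tag{6}$$

*Proof.* The case $x=0$ is trivial. By convexity, $\log\mathbb Ee^{zX}=\sum_sm_s(e^{zg_s}-1)\le x(e^z-1)$ for all real $z$. Chernoff's method bounds $P(X\ge y)$ for $y\ge x$, and $P(X\le y)$ for $0\le y\le x$, by $\exp\{-(y\log(y/x)-y+x)\}$. The inequality $\log z\le z-1$ at $z=\sqrt{x/y}$ gives $y\log(y/x)-y+x\ge(\sqrt y-\sqrt x)^2$, and this extends to $y=0$ by continuity. So $|\sqrt X-\sqrt x|\le\sqrt\ell$ with the stated probability, which implies (6). ∎

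*Proof of Theorem 2.* The statistic $X_1$ has weights $\binom{|s|}2/\binom k2\in[0,1]$. Define $X_2$ by the dual program whenever all $S_r>0$, and as zero otherwise. Its weights lie in $[0,1]$, depend only on $\mathbf S$, and vanish on histories of size one. Lemma 6 therefore applies to $X_2$ conditionally on $\mathbf S$.

Write $x_1=\mathbb EX_1$ and $x_2=\mathbb E(X_2\mid\mathbf S)$. By a union bound, (6) holds simultaneously for all $T_r$, all $S_r$, $X_1$ and $X_2$ with probability at least $1-\alpha$. We work on this event.

*Coverage.* Lemma 1 gives
$$Q(\mathbf n)/\kappa\le Mx_1\le\kappa Q(\mathbf n). \tag{7}$$
Since $Q(\mathbf T^-)\le Q(\mathbf n)\le Q(\mathbf T^+)$, we have $M\in I_1$.

Put $\gamma=\epsilon/(20\kappa)$, and call Step 2 *active* if $T_r^+\le(1+\gamma)S_r^-$ for all $r$. If it is not active, then $M\in I_2$ trivially. Suppose it is active. Both $n_r$ and $S_r$ lie in $[S_r^-,T_r^+]$, so they differ by a factor of at most $1+\gamma$. Also $n_r\le(1+\gamma)m_{\{r\}}$, so $m[r,t]\le n_r-m_{\{r\}}\le\gamma n_r$. The first bound in (3) is thus at most $\epsilon/10$. As $\gamma\le\epsilon/20$, we obtain
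$$(1-\epsilon/4)\,\eta_{rt}S_rS_t\le M\,m[r,t]\le(1+\epsilon/4)\,\xi_{rt}S_rS_t .$$

Strong duality gives $(1-\epsilon)A-B=\tau_\epsilon(\mathbf S)>0$. Using $f_+\ge f$ and $B\le(1-\epsilon)A$,
$$Mx_2\ge\sum_{r<t}(u_{rt}-v_{rt})\,M\,m[r,t]\ge(1-\epsilon/4)A-(1+\epsilon/4)B\ge\epsilon A/2 .$$
In the other direction, $f(s)_+\le\sum_{\{r,t\}\subseteq s}u_{rt}$ and $\xi_{rt}\le\kappa^2\eta_{rt}$. Altogether,
$$\epsilon A/2\le Mx_2\le2\kappa^2A. \tag{8}$$
Hence $M\in I_2$, and both $I_1$ and $CI_\epsilon$ are honest.

*Accuracy.* Take $C$ large. The condition $n_{\min}\ge Ck$ makes $n_{\min}/\log(8k/\alpha)$ as large as we wish, uniformly in $k$. By (6), $Q(\mathbf T^\pm)$ are then within absolute constant factors of $Q(\mathbf n)$.

Write $I_i=[L_i,U_i]$, $A_1=Q(\mathbf n)$ and $A_2=A$. By (6), $X_i^+\le2x_i+8\ell$, and $X_i^-\ge x_i/4$ whenever $x_i\ge16\ell$, where $\ell=\log(8/\alpha)$. Combining these bounds with (7) and (8) gives a constant $c=c(\alpha,\kappa,\epsilon)\in(0,1)$ such that
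$$L_i\ge c\min(M,A_i),\qquad\text{and}\qquad U_i\le M/c\ \text{ if } M\le cA_i. \tag{9}$$
This holds for $i=1$, and for $i=2$ when Step 2 is active. The claims for $I_1$ follow. For $CI_\epsilon$ there are two cases.

First suppose $M<4\kappa n_+/\gamma$. Since $n_rn_t\ge n_{\min}(n_r+n_t)/2$, we have $Q(\mathbf n)\ge n_{\min}n_+/k\ge Cn_+$. Thus $M\le cA_1$ for large $C$, and (9) with $i=1$ gives both conclusions.

Now suppose $M\ge4\kappa n_+/\gamma$. By Lemma 1,
$$n_r-m_{\{r\}}\le\sum_{t\ne r}m[r,t]\le\kappa n_rn_+/M\le\gamma n_r/4 .$$
Since $(1-\gamma/4)^{-1}<1+\gamma$, (6) shows that Step 2 is active for large $C$. By Lemma 2, $A\ge\tau_\epsilon(\mathbf S)\ge(1+\gamma)^{-2}\tau_\epsilon(\mathbf n)$. Now (9) with $i=2$ gives both conclusions. ∎

### A.4 Lemma 4 and Theorem 3

A completely positive matrix supplies a light solution of (4). Conversely, a light solution produces a completely positive matrix near the box.

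*Proof of Lemma 4.* By Lemma 2 it suffices to take $\mathbf n=(1,\dots,1)$.

Suppose $G\in\mathcal B$ is completely positive. Write $G=\sum_lw_lx_lx_l^\top$ with $w_l>0$, $x_l\in[0,1]^d$ and $\|x_l\|_\infty=1$. Then $\sum_lw_l\le\operatorname{tr}G\le\kappa d$. Let $\pi_l$ be the law of a random set that includes each sample of type $i$ independently with probability $x_{li}$. Let $\lambda=\sum_lw_l\pi_l$, with the empty set discarded. For distinct samples $r,t$ of types $i,j$ we have $\lambda[r,t]=G_{ij}$. Hence $\tau\le\kappa d$.

Now suppose $\Delta>0$, and let $\lambda$ be feasible for $\tau_\epsilon$. Let $K_i(s)$ count the samples of type $i$ in $s$. The matrix
$$G=b^{-2}\sum_s\lambda_sK(s)K(s)^\top$$
is completely positive. For $i\ne j$, the entry $G_{ij}$ is the average of $\lambda[r,t]$ over samples of types $i$ and $j$. So $\eta_{ij}-\Delta/2\le G_{ij}\le\xi_{ij}$.

The average of $\lambda[r,t]$ over distinct samples of type $i$ is
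$$\sum_s\lambda_s\frac{K_i(s)\{K_i(s)-1\}}{b(b-1)} .$$
This is at most $G_{ii}$ because $K_i(s)\le b$. So $G_{ii}\ge\eta_{ii}-\Delta/2$.

Put $\theta=\Delta/(2\kappa)\le1$. For every $K\ge0$,
$$(1+\theta)K(K-1)+1/\theta-K^2\ge\theta(K-1/\theta)^2\ge0 .$$
It follows that
$$G_{ii}\le(1+\theta)\xi_{ii}+\frac{|\lambda|}{\theta b^2}\le\xi_{ii}+\frac\Delta2+\frac{|\lambda|}{\theta b^2}.$$
Thus $G$ is within $\Delta/2+|\lambda|/(\theta b^2)$ of $\mathcal B$. Its distance from $\mathcal B$ is at least $\Delta$, so $|\lambda|\ge\theta b^2\Delta/2=\Delta^2b^2/(4\kappa)$. ∎

*Proof of Theorem 3.* We have $n_+/(\Lambda k)\le n_{\min}\le n_{\max}\le\Lambda n_+/k$.

If $\Delta=0$, take $[L^*,U^*]=I_1$. Then $Q(\mathbf n)\ge n_+^2/(\Lambda k)^2$, and Lemma 4 gives $\tau(\mathbf n)\le\kappa d\Lambda^2n_+^2/k^2$.

If $\Delta>0$, take $[L^*,U^*]=CI_\epsilon$ with $\epsilon=\Delta/(2\kappa)$. Lemma 4 gives $\tau_\epsilon(\mathbf n)\ge\Delta^2n_+^2/(4\kappa d^2\Lambda^2)$, and Lemma 2 gives $\tau(\mathbf n)\le\kappa n_+^2$.

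In each case both bounds are constant multiples of $M(n_+/n^*)^2$. Part 1 follows from Theorem 2. In part 2 we have $\tau(\mathbf n)\le C\delta^2M$, and Theorem 1 applies with $h=\delta$ once $C\ge40\kappa^3$. ∎

### A.5 Lemma 5

We encode a colour by a signed coordinate vector in $\mathbb R^q$, and let the types be affine functions of that vector with small variance. Small variance keeps all second moments near one. Nonnegativity of the functions forces the vector to lie near a coordinate axis.

*Proof of Lemma 5.* Multiplying a box by a positive constant multiplies $\Delta$ by that constant, so we may assume $\eta_0<1<\xi_0$.

*Construction.* Fix a multiple $q\ge6$ of three with $[1-5/q,1+5/q]\subseteq[\eta_0,\xi_0]$. Split the coordinates of $\mathbb R^q$ into triples, and give the three coordinates of each triple the three colours. Let $H$ be the adjacency matrix of these $q/3$ disjoint triangles. It has operator norm $2$ and exactly $2q$ nonzero entries. Define the finite symmetric set
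$$W=\{w\in q^{-1}\mathbb Z^q:\ 0<\|w\|_\infty\le1,\ \|w\|_2\le2\},$$
which contains the coordinate vectors $e_1,\dots,e_q$.

Given a graph, create a type $0$ and a type $(v,w)$ for each vertex $v$ and each $w\in W$. Assign target values to some entries as follows.

| Entry | Target |
|---|---|
| $0$ with any type, including itself | $1$ |
| $(v,w)$ with $(v,w')$ | $1+w^\top w'/q$ |
| $(u,w)$ with $(v,w')$, where $uv$ is an edge | $1+w^\top Hw'/(2q)$ |

All targets lie within $4/q$ of one. Each targeted entry receives the interval of radius $\sigma$ about its target, where the rational constant $\sigma\in(0,1/q]$ is chosen below. Every other entry receives $[1-5/q,1+5/q]$. These intervals form a fixed finite family inside $[\eta_0,\xi_0]$.

*Colourable graphs.* Fix a proper colouring. Choose a triple, a permutation of the colours and a sign, independently and uniformly. Let $z_v$ be the chosen sign times the coordinate vector, within the chosen triple, that has the permuted colour of $v$. Then
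$$\mathbb Ez_v=0,\qquad \mathbb Ez_vz_v^\top=I/q,\qquad \mathbb Ez_uz_v^\top=H/(2q)\ \text{ for each edge }uv.$$
Set $x_0=1$ and $x_{v,w}=1+w^\top z_v$. These are nonnegative because $\|w\|_\infty\le1$. The completely positive matrix $\mathbb Exx^\top$ meets every target exactly. Its other entries are within $4/q$ of one by the Cauchy–Schwarz inequality. Hence $\Delta=0$.

*Graphs far from colourable.* Suppose that a completely positive matrix is within $\sigma$ of the box. Write it as $\mathbb Exx^\top$ for a finitely supported nonnegative random vector $x$. Each targeted entry is within $2\sigma$ of its target. In the rest of the proof, implied constants depend only on $q$.

Put $y_{v,w}=x_{v,w}-x_0$ and $z_v=(y_{v,e_1},\dots,y_{v,e_q})$. Expanding the products gives
$$\mathbb E\,y_{v,w}y_{v,w'}=\frac{w^\top w'}{q}+O(\sigma),\qquad \mathbb E\,y_{u,w}y_{v,w'}=\frac{w^\top Hw'}{2q}+O(\sigma)\ \text{ for each edge }uv.$$
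In particular, $\mathbb E(y_{v,w}-w^\top z_v)^2=O(\sigma)$. Let $D_v=\max_{w\in W}|y_{v,w}-w^\top z_v|$. Since the size of $W$ depends only on $q$, for all vertices $v$ and edges $uv$,
$$\mathbb ED_v^2=O(\sigma),\quad \mathbb Ex_0^2=1+O(\sigma),\quad \mathbb E\|z_v\|_2^2=1+O(\sigma),\quad \mathbb E\,z_u^\top Hz_v=1+O(\sigma). \tag{10}$$
From $x_{v,-w}\ge0$ we obtain $w^\top z_v\le x_0+D_v$ for every $w\in W$, at every outcome.

Let $c_v$ be a coordinate of $z_v$ with the largest absolute value, and call that absolute value $a_v$. Let $z'_v$ be $z_v$ with coordinate $c_v$ set to zero, and put $R_v=\|z'_v\|_2$.

Form a vector $w$ as follows. At $c_v$, put $\pm1$ with the sign of $z_v$ there. Elsewhere, round the coordinates of $z'_v/R_v$ away from zero to multiples of $1/q$, or put zeros if $R_v=0$. Then $\|w\|_\infty=1$ and $\|w\|_2^2\le1+(1+q^{-1/2})^2\le4$, so $w\in W$. Also $w^\top z_v\ge a_v+R_v$. Therefore
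$$a_v+R_v\le x_0+D_v. \tag{11}$$

Square (11) and take expectations. As $a_v^2+R_v^2=\|z_v\|_2^2$, (10) and the Cauchy–Schwarz inequality give $\mathbb Ea_vR_v=O(\sigma^{1/2})$. Since $R_v\le\sqrt q\,a_v$,
$$\mathbb ER_v^2=O(\sigma^{1/2}). \tag{12}$$

Give each vertex $v$ the colour of coordinate $c_v$. For an edge $uv$, let $F_{uv}$ indicate that its endpoints receive different colours. Then $H_{c_uc_v}\le F_{uv}$, and by (11),
$$\begin{aligned}z_u^\top Hz_v&\le a_ua_vF_{uv}+2R_u\|z_v\|_2+2\|z_u\|_2R_v\\&\le x_0^2F_{uv}+x_0(D_u+D_v)+D_uD_v+2R_u\|z_v\|_2+2\|z_u\|_2R_v .\end{aligned}$$
Taking expectations and using (10) and (12) yields $\mathbb E\{x_0^2(1-F_{uv})\}=O(\sigma^{1/4})$.

Average over the edges, and note that $\mathbb Ex_0^2\ge1-2\sigma\ge1/2$. Some outcome of $x$ must give a colouring whose fraction of monochromatic edges is $O(\sigma^{1/4})$. Choose $\sigma$, depending only on $q$ and $\beta$, so that this bound is below $\beta$. A graph far from colourable has no such colouring, so its box has $\Delta\ge\sigma$. Take $\Delta_0=\sigma$. ∎

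### A.6 Theorem 4 and Corollary 1

The reduction simulates a survey without knowing whether the graph is colourable. A large honest lower limit is then evidence that it is not.

Choose $\kappa$ with $[\eta_0,\xi_0]\subseteq[1/\kappa,\kappa]$, put $\epsilon=\Delta_0/(2\kappa)$, and fix an integer $p>3/\zeta$. Given a graph, take its box from Lemma 5, with $d$ types. Use $b=d^{p-1}$ samples of each type. Then $k=d^p$ is polynomial in the size of the graph, and $d^3=o(k^\zeta)$. Graphs with bounded $d$ can be handled by exhaustive search, so assume that $d$ is large. By Lemma 4,
$$\tau(\mathbf n)\le\kappa d\,n_{\max}^2\quad\text{if the graph is 3-colourable}, \tag{13}$$
$$\tau_\epsilon(\mathbf n)\ge\frac{\Delta_0^2}{4\kappa}\frac{k^2}{d^2}\,n_{\min}^2\quad\text{if it is far from colourable}. \tag{14}$$

Let $n=k^3$, and let $\bar\rho_{rt}$ be the midpoint of $[\eta_{rt},\xi_{rt}]$. For $M\ge n^2$, define the table $m^M$ by
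$$m^M_{\{r,t\}}=\bar\rho_{rt}\,n^2/M,\qquad m^M_{\{r\}}=n-\sum_{t\ne r}m^M_{\{r,t\}},$$
with all other cells zero. Its sample sizes equal $n$, and its overlaps are at most $\kappa$. For large $k$ it is nonnegative, and $|m^M|\le kn\le M$. By (2), its odds ratios are $\bar\rho_{rt}+O(1/n)$. The intervals come from a fixed finite family, so for all large $k$ we have $(M,m^M)\in\Theta$ for every $M\ge n^2$, whatever the graph.

*Proof of Theorem 4.* By (14), part 1 holds for every sufficiently large graph that is far from colourable. Put $M=\lceil k^a\rceil n^2$. Let $P$ be the probability that the rule reports $L>k^\zeta n^2$ on data drawn from $m^M$.

If the graph is 3-colourable, apply Theorem 1 with $h=1/d$. By (13), $\tau/h\le\kappa d^2n^2\le k^\zeta n^2$ for large $d$. Hence $P\le\alpha e^{2/d}\le\alpha+\zeta/2$ for large $d$.

Suppose the conclusion of the theorem fails. Then $P>\alpha+\zeta$ for every sufficiently large graph that is far from colourable.

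The table $m^M$ has $O(k^2)$ nonzero cells, with rational means of at most $k^3$. By truncating each Poisson law at a polynomial bound and approximating its probabilities, we can sample the data in polynomial time, within total variation distance $\zeta/10$. The resulting list of histories has polynomial length. Running the rule on a constant number of independent simulated surveys then distinguishes the two kinds of graph with probability at least $2/3$. By Petrank's theorem, $\mathrm{NP}\subseteq\mathrm{BPP}$, a contradiction. ∎

*Proof of Corollary 1.* Use the same restrictions, with data $N_{\{r\}}=n$ for every $r$ and no recaptures. The log-likelihood at $m$ falls short of its unconstrained maximum by
$$\Phi(m)=\sum_r\left\{m_{\{r\}}-n-n\log\frac{m_{\{r\}}}{n}\right\}+\sum_{|s|\ge2}m_s ,$$
a sum of nonnegative terms. Since $\Phi(m^M)\to0$ as $M\to\infty$,
$$\mathcal{PLR}(M)=2\inf\{\Phi(m):(M,m)\in\Theta\}.$$

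Suppose the graph is 3-colourable, and put $h=\chi/8$. Choose $M\ge\max(n^2,\tau/h)$ so large that $\Phi(m^M)\le\chi/4$, and apply Lemma 3. We have $\Phi(m^M+\nu)\le\Phi(m^M)+|\nu|\le\chi/2$. By (13),
$$L_{\mathrm{PL}}\le\tau/h\le8\kappa d\,n^2/\chi .$$

Suppose instead that the graph is far from colourable, and let $\mathcal{PLR}(M)\le\chi$. Some $(M,m)\in\Theta$ then has $\Phi(m)\le\chi$. It follows that $\sum_{|s|\ge2}m_s\le\chi$. By the inequality in the proof of Lemma 6, also $(\sqrt{m_{\{r\}}}-\sqrt n)^2\le\chi$ for every $r$.

Hence $m[r,t]\le\chi$ and $n_r=\{1+o(1)\}n$, uniformly as $k\to\infty$. By (3), $M\,m[r,t]=\{1+o(1)\}\,\mathrm{OR}_{rt}\,n^2$ uniformly over pairs. For large $k$, the array
$$\lambda_s=(1-\epsilon/2)\,M\,m_s\,\mathbf 1\{|s|\ge2\}$$
is therefore feasible for $\tau_\epsilon(n,\dots,n)$. Its mass is at most $\chi M$, so (14) gives
$$L_{\mathrm{PL}}\ge\frac{\Delta_0^2\,k^2n^2}{4\kappa\chi d^2}.$$

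The ratio of the two bounds is a constant multiple of $k^2/d^3$, which exceeds $k^{2-\zeta}$ for large $d$. An approximation within that factor would distinguish the two kinds of graph. ∎
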